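# The limits of response-free imputation for variable selection in generalized linear models with block-missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-missing data are often analyzed by filling in the covariates without using the response and then fitting a penalized generalized linear model. We ask how well the best such imputation can serve variable selection when the covariates are Gaussian and missing completely at random. An imputation is judged by its leakage, the largest share of the population fit that requires irrelevant covariates. First, if two covariates are always observed and the covariance matrix is generic, the leakage is bounded away from zero over all square-integrable row-wise imputations, deterministic or random. Each of them therefore makes the Lasso with a vanishing penalty select an irrelevant covariate in some correctly specified model. With a single missing block, this already happens for logistic regression with an intercept. Second, consider a single block of fixed size and fixed missing rate whose correlation with the other covariates is at most $\rho$. In the worst case over covariance matrices, the optimal leakage is $\exp\{-(\kappa+o(1))/\rho^2\}$ as $\rho\to0$, with an explicit constant $\kappa$. A rejection sampler that uses the covariance matrix attains this rate, whereas the worst-case leakage of conditional mean imputation is at least of order $\rho$.

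**KEYWORDS:** block-wise missingness, imputation, Lasso, minimax lower bound, sign consistency

## 1 | INTRODUCTION

In multimodality studies, one modality is often recorded for every subject while the others are missing in blocks. It is convenient to complete such data once, without reference to any response, and to reuse the completed matrix in later regressions. He, Feng, and Song (2023) develop this strategy for generalized linear models (GLMs). They replace missing blocks by estimated Gaussian conditional means and apply the Lasso. Their sign consistency theorem assumes, among other conditions, that the imputation error has a small effect on the score (their Condition 7). They also suggest multiple imputation as an extension. This raises the question of whether some imputation secures correct selection without such an assumption and, if not, how close the best one comes.

Earlier answers depend on the model that is fitted. For linear regression, conditional mean imputation without the response is consistent, whereas draws from the conditional distribution are not (Little, 1992; D'Agostino McGowan et al., 2024). Chandrasekher et al. (2020) obtained optimal rates for the imputed linear Lasso. Block-missing linear models were studied by Yu et al. (2020), Xue and Qu (2021), and Risebrow and Berrett (2026). For prediction with a universally consistent learner, almost every imputation suffices (Le Morvan et al., 2021), although conditional means estimated from imputed covariates are generally inconsistent (Manski et al., 2021).

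For logistic regression, bias from inexact covariates is classical (Stefanski & Carroll, 1985). The closest work is that of Verchand and Montanari (2024), who analyzed two response-free rules for independent covariates. They observed that in low dimensions both rules distort the length of the coefficient vector but recover its direction, which is enough for selection. Ray Choudhury et al. (2026) illustrated the inconsistency of standard rules, remarked that imputation alone may be unable to supply a valid surrogate, and constructed an estimator that avoids imputation. These analyses concern particular rules. To our knowledge, no lower bound for selection over all imputations is available.

This paper makes three contributions for Gaussian covariates missing completely at random. First, when two covariates are always observed and a generic covariance condition holds, no response-free imputation preserves the zero coefficients of all GLMs, even if it may distort the nonzero coefficients arbitrarily. Second, with a single missing block, the same is true of the logistic model with an intercept alone. Third, for a single weakly correlated block, we construct an imputation that is exponentially better than the conditional mean, and we prove that the constant in its exponent is optimal in the worst case.

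Section 2 gives the setup and the new imputation. Section 3 states the results. Section 4 gives two examples in which exact selection is possible, and Section 5 concludes. Proofs are in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm of a random variable or vector. The density of $\mathcal N(0,vI)$ is $\phi_v$, and $\phi=\phi_1$. We often use Stein's identity: $E\{Uf(U')\}=\mathrm{Cov}(U,U')Ef'(U')$ for jointly Gaussian $U,U'$ with $EU=0$ and Lipschitz $f$.

### 2.1 | Background and problem setup

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma=(\sigma_{jk})$ positive definite and $\Theta=\Sigma^{-1}$. Given $x$, the response has density $\exp\{y\eta-b(\eta)+c(y)\}$, where $\eta=\beta^\top x$. Let $\mu=b'$, and let $S$ be the support of $\beta$.

The set $o$ of observed covariates is independent of $(x,y)$, and $q_k=\Pr(k\in o)>0$ for all $k$. The set $A=\{k:q_k=1\}$ indexes the always observed covariates. Its complement $M$ has size $m\ge1$.

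An **imputation** is a vector $w\in\mathbb R^p$ that is a function of $(o,x_o)$ and an independent random seed, with $w_o=x_o$ and $\|w\|<\infty$. It may use $\Sigma$ and the law of $o$. Stacking several draws leaves the population loss unchanged, and an average of draws is again an imputation. Both forms of response-free multiple imputation are therefore covered.

For $J\subset\{1,\dots,p\}$, let $\mathcal H_J$ be the span of $\{w_k:k\in J\}$ in $L^2$, and let $P_J$ be the orthogonal projection onto it. We omit $J$ when it contains all indices. The **population fit** $\hat\eta=\gamma^\top w$ minimizes $E\{b(\gamma^\top w)-y\gamma^\top w\}$, so that $P\mu(\hat\eta)=P\mu(\eta)$.

Multiplying $\mu$ by a positive constant does not change the fit. We therefore consider the class $\mathcal F$ of functions $\mu(t)=t+f(t)$ with $f$ Lipschitz with constant at most $1/2$. It represents GLMs with $\sup b''/\inf b''\le3$. For $\mu\in\mathcal F$, the fit is the unique solution of the contraction equation
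$$\hat\eta=P\eta+P\{f(\eta)-f(\hat\eta)\}.\tag{1}$$
If $f$ is $\epsilon$-Lipschitz with $\epsilon\le1/2$, then (1) gives $\|\hat\eta-P\eta\|\le2\epsilon\|\eta\|$.

The **leakage** of $w$ is
$$\Delta(w)=\sup_{\mu\in\mathcal F,\ \beta\ne0}\frac{\|\hat\eta-P_S\hat\eta\|}{\|\eta\|}.$$
It measures the part of the fit that the relevant covariates cannot express. It vanishes for complete data and does not penalize bias in the nonzero coefficients.

**Lemma 1.** *The leakage is unchanged if the supremum is restricted to those $\mu\in\mathcal F$ that equal $b'/\tau$ for the cumulant function $b$ of an exponential family and some $\tau>0$.*

### 2.2 | Regression imputation

Regression imputation is $\tilde x=E(x\mid o,x_o)$, the population version of the rule of He et al. (2023).

In the **single-block missing (SBM) pattern**, a row is complete with probability $q\in(0,1)$, and otherwise $o=A$. Let $E(x_M\mid x_A)=Bx_A$ and $\mathrm{Cov}(x_M\mid x_A)=\Gamma$. We write
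$$x_M=\Gamma^{1/2}(z+u),\qquad z=\Gamma^{-1/2}Bx_A,\qquad \rho(\Sigma)^2=\lambda_{\max}\{\mathrm{Cov}(z)\},$$
where $u\sim\mathcal N(0,I_m)$ is independent of $x_A$. The largest canonical correlation between the two blocks is $\rho(\Sigma)/\{1+\rho(\Sigma)^2\}^{1/2}$.

Take $w=\tilde x$ in this pattern. Let $a=E\mu'(\eta)$, let $a_1$ and $a_0$ be the means of $\mu'(\hat\eta)$ on complete and incomplete rows, and let $\bar a=qa_1+(1-q)a_0$. Apply Stein's identity to the score equations for $x_A$ and $u\mathbf 1\{\text{complete}\}$. With or without an intercept, this gives
$$\gamma_M=\frac a{a_1}\beta_M,\qquad \gamma_A=\frac a{\bar a}\beta_A+a\Big(\frac1{\bar a}-\frac1{a_1}\Big)B^\top\beta_M.\tag{2}$$
The two groups of rows have different average curvature, so part of $\beta_M$ is credited to $x_A$.

**Proposition 1.** *(a) For any missing pattern, if $\sigma_{ik}\ne0$ for some $i\in A$ and $k\in M$, then $\Delta(\tilde x)>0$.*

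*(b) In the SBM pattern with $\rho(\Sigma)\le1/3$, we have $\Delta(\tilde x)\ge c\sqrt q(1-q)\rho(\Sigma)$ for an absolute constant $c>0$.*

### 2.3 | A randomized imputation for the SBM pattern

With a Gaussian design, an incorrect link only rescales the coefficients (Brillinger, 1982; Li & Duan, 1989). We exploit this by making the *pooled* distribution of complete and imputed rows nearly Gaussian. The imputed values are not meant to resemble the missing ones.

For $d>0$, define $V$ on every row by $w_M=\Gamma^{1/2}(z+V)/d$. On complete rows this forces $V=du-(1-d)z$. We would like $V\mid x_A\sim\mathcal N(0,qdI)$. The incomplete rows can supply the remainder of this distribution exactly when
$$q\,\phi_{d^2}\{t+(1-d)z\}\le\phi_{qd}(t)\quad\text{for all }t\in\mathbb R^m.\tag{3}$$
For $z\ne0$, the ratio of the two sides is unbounded unless $d<q$. In that case its supremum is $q(q/d)^{m/2}\exp[(1-d)^2|z|^2/\{2d(q-d)\}]$. Hence the largest value of $|z|^2/2$ at which (3) can hold is
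$$\kappa=\kappa(q,m)=\max_{0<d<q}\ \frac{d(q-d)}{2(1-d)^2}\,\log\frac{d^m}{q^{m+2}}\ >0.\tag{4}$$

**Algorithm 1.** Imputation of one incomplete row

Input: $x_A$, $\Sigma$, $q$.

1. Compute $z$ and a maximizer $d$ of (4).
2. If $|z|^2>2\kappa$, set $V=0$.
3. Otherwise, draw $V\sim\mathcal N(0,qdI)$ and accept it with probability $1-q\phi_{d^2}\{V+(1-d)z\}/\phi_{qd}(V)$. Repeat until a draw is accepted.

Output: $w_M=\Gamma^{1/2}(z+V)/d$.

Step 3 needs $1/(1-q)$ draws on average.

## 3 | THEORETICAL RESULTS

The impossibility results use one condition.

**Condition 1.** (Two informative covariates) For every $k\in M$, there are $i,j\in A$ with $\mathrm{Cov}(x_i,x_k)\ne0$ and $\mathrm{Cov}(x_j,x_k\mid x_i)\ne0$.

Condition 1 holds for Lebesgue almost every $\Sigma$ once $|A|\ge2$. It is compatible with a sparse precision matrix. For example, it holds for $\sigma_{jk}=0.5^{|j-k|}$ when $A$ consists of two or more consecutive indices: take $j$ to be the member of $A$ nearest to $k$.

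**Theorem 1.** *(No imputation preserves the support) For any missing pattern satisfying Condition 1, $\inf_w\Delta(w)>0$.*

Theorem 1 allows any number of missing blocks, with or without complete cases. The unfavorable GLM may depend on the imputation, so one might hope to succeed by knowing the family in advance. The next result rules this out for logistic regression.

**Theorem 2.** *(Logistic regression) Assume the SBM pattern and Condition 1. Let the true and fitted models be logistic with an intercept. For every imputation, every nonempty open interval $I$, and every $r>0$, there are an intercept $\alpha\in I$ and a vector $\beta$ with $|\beta|<r$ and at most two nonzero entries, such that $\gamma_j\ne0$ for some $j\notin S$.*

**Corollary 1.** *(Failure of the Lasso) Assume Condition 1, and fix $p$ and an imputation. There is a GLM with $0<\inf b''\le\sup b''<\infty$ for which the following holds. If the Lasso is applied to $n$ independent imputed rows with penalty $\lambda_n\to0$ in probability, then with probability tending to one every solution selects an irrelevant covariate. In the SBM pattern, the GLM can instead be taken to be logistic with an unpenalized intercept. For regression imputation, both statements persist when $\Theta$ is replaced by a consistent estimator.*

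Thus the sign consistency guarantee of He et al. (2023) cannot be extended to all Gaussian designs and all GLMs with $b''$ bounded away from zero and infinity, whichever response-free imputation is substituted for theirs. The leakage can nevertheless be reduced greatly.

**Theorem 3.** *(Optimal leakage) Consider the SBM pattern with $q$ and $m$ fixed, and let $\rho\to0$.*

*(a) (Upper bound) Let $w$ come from Algorithm 1. Uniformly over $p$, over $\Sigma$ with $\rho(\Sigma)\le\rho$, and over $\mu\in\mathcal F$ and $\beta$, there is $c\in[1/3,3]$ such that*
$$\|\hat\eta-c(\beta_A^\top w_A+d\,\beta_M^\top w_M)\|\le e^{-(\kappa+o(1))/\rho^2}\|\eta\|.$$

*(b) (Lower bound) There are matrices $\Sigma_\rho$ with $\rho(\Sigma_\rho)=\rho$, of dimension polynomial in $1/\rho$, for which $\inf_w\Delta(w)\ge e^{-(\kappa+o(1))/\rho^2}$.*

*Consequently,*
$$\lim_{\rho\to0}\ \rho^2\log\ \sup_{p,\,\Sigma:\ \rho(\Sigma)\le\rho}\ \inf_w\ \Delta(w)=-\kappa(q,m).$$

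Part (a) shows that the signal is retained. Up to an exponentially small error, the coefficients in each block are multiplied by a positive constant. The improvement over Proposition 1(b) is an asymptotic one for weak correlation. For instance, $\kappa(1/2,1)\approx0.066$.

Part (b) assumes nothing about the imputation beyond a second moment. Its proof shows that leakage below $e^{-K/\rho^2}$ forces the pooled conditional law to be asymptotically Gaussian wherever $|z|^2<2K$. The constraint (3), which limits Algorithm 1, therefore limits every imputation.

## 4 | EXAMPLES

The following examples show that Theorem 1 can fail when fewer than two covariates are always observed.

### 4.1 | One always observed covariate

Let $p=2$, with unit variances, $\sigma_{12}\ne0$, and $A=\{1\}$. Impute $w_2=x_1/\sigma_{12}$, as in classical calibration, instead of the conditional mean $\sigma_{12}x_1$.

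If $\beta_2=0$, the fit is exact. If $\beta_1=0$, consider $\zeta=x_1-\sigma_{12}w_2$. It vanishes on incomplete rows, and on complete rows it is centered and independent of $x_2$. The fit on $w_2$ alone therefore also solves the score equation for $\zeta$. Hence $\Delta(w)=0$.

### 4.2 | No always observed covariate

Start from the SBM pattern, and independently erase all covariates of a row with probability $\pi\in(0,1)$. If $\rho(\Sigma)$ is small enough in terms of $(p,q,\pi)$, then some imputation has $\Delta(w)=0$.

To construct it, write $w_M=(Bw_A+\Gamma^{1/2}V)/q$. Complete rows have $V=qu-(1-q)z$. When $o=A$, put $V=qu'+qz$, where $u'$ is an independent copy of $u$. On nonempty rows, $(\Sigma_{AA}^{-1/2}w_A,V/q)$ is then a mixture of two centered Gaussian vectors whose covariances tend to $I_p$ as $\rho(\Sigma)\to0$.

Choose $s>1$ with $(1-\pi)s^{p/2}<1$. For small $\rho(\Sigma)$, the mixture density multiplied by $1-\pi$ is at most $\phi_s$. Fill the empty rows with draws from the normalized difference. Then
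$$(w_A,V)\sim\mathcal N\{0,\ s\,\mathrm{diag}(\Sigma_{AA},q^2I)\},\qquad E\{(w_A,V)\mid x\}=(1-\pi)(x_A,q^2u).$$
By Stein's identity, $\hat\eta$ is exactly a positive multiple of $\beta_A^\top w_A+q\beta_M^\top w_M$.

## 5 | CONCLUSION

For Gaussian covariates missing completely at random and satisfying Condition 1, separating imputation from the response has a cost for variable selection that no imputation removes. For one weakly correlated block, we have determined the exact exponent of this cost in the worst case. The optimal imputation inflates the missing entries so as to make the pooled design Gaussian.

These limits concern ordinary GLM fits to the completed matrix. They do not apply to imputations that use the response or to fits that use the missingness indicators. Theorem 3 is a population result with known $\Sigma$, and its least favorable precision matrix is dense. The optimal exponent for sparse precision matrices or several missing blocks remains open.

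## REFERENCES

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Chandrasekher, K. A., El Alaoui, A., & Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

D'Agostino McGowan, L., Lotspeich, S. C., & Hepler, S. A. (2024). The "Why" behind including "Y" in your imputation model. arXiv:2310.17434.

He, Y., Feng, Y., & Song, X. (2023). Variable selection for high-dimensional generalized linear model with block-missing data. *Scandinavian Journal of Statistics*. doi:10.1111/sjos.12632.

Le Morvan, M., Josse, J., Scornet, E., & Varoquaux, G. (2021). What's a good imputation to predict with missing values? arXiv:2106.00311.

Li, K.-C., & Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, *17*, 1009–1052.

Little, R. J. A. (1992). Regression with missing X's: A review. *Journal of the American Statistical Association*, *87*, 1227–1237.

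Manski, C. F., Gmeiner, M., & Tambur, A. (2021). Misguided use of observed covariates to impute missing covariates in conditional prediction: A shrinkage problem. arXiv:2102.11334.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., & Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Risebrow, B. M., & Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Stefanski, L. A., & Carroll, R. J. (1985). Covariate measurement error in logistic regression. *The Annals of Statistics*, *13*, 1335–1351.

Verchand, K. A., & Montanari, A. (2024). High-dimensional logistic regression with missing data: Imputation, regularization, and universality. arXiv:2410.01093.

Xue, F., & Qu, A. (2021). Integrating multisource block-wise missing data in model selection. *Journal of the American Statistical Association*, *116*, 1914–1927.

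Yu, G., Li, Q., Shen, D., & Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association*, *115*, 1406–1419.

## APPENDIX

For $k\notin o$, the variable $(\Theta x)_k$ is independent of $x_o$, so $(\Theta\tilde x)_k=0$. Since $w-\tilde x$ vanishes on $o$, every imputation satisfies
$$\tilde x^\top\Theta(w-\tilde x)=0,\qquad\text{and also}\qquad E\{w(x-\tilde x)^\top\}=0.\tag{5}$$

### A.1 | Proofs of Lemma 1 and Proposition 1

**Lemma 1.** By (1), the fit is continuous in $\mu$ for the uniform distance. It therefore suffices to approximate a smooth $\mu\in\mathcal F$ uniformly. Let $\Psi'=\mu^{-1}$, so that $2/3\le\Psi''\le2$. Let $y=\tau s$, where $s$ has density proportional to $\exp[\tau\{\eta s-\Psi(s)\}]$. This is an exponential family with $b'/\tau=Es$ and $b''/\tau=\tau\mathrm{Var}(s)$.

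Integration by parts gives $\tau E[(s-c)\{\Psi'(s)-\eta\}]=1$ for every constant $c$. Taking $c=\mu(\eta)$ gives $E\{s-\mu(\eta)\}^2\le3/(2\tau)$. Taking $c=Es$ gives $\mathrm{Var}(s)\ge1/(2\tau)$. Hence $b'/\tau\in\mathcal F$, and $b'/\tau\to\mu$ uniformly as $\tau\to\infty$. ∎

**Proposition 1.** Take $\mu(t)=t+\frac12\sin t$. The mean of $\mu'$ under $\mathcal N(0,s^2)$ is $J(s)=1+\frac12e^{-s^2/2}$.

(a) Rescale so that $\sigma_{kk}=1$, let $\eta=x_k$, and suppose that $\hat\eta=c\tilde x_k$. The variable $(\Theta\tilde x)_k$ vanishes when $k\notin o$, and it has covariance one with $x_k$ in every other pattern. Its score equation is therefore $cJ(c)=J(1)$. The left side is strictly increasing, so $c=1$.

The score equation for $\tilde x_k$ now reads $E[s_o^2\{J(s_o)-J(1)\}]=0$, where $s_o^2=\mathrm{Var}(\tilde x_k\mid o)\le1$. This is impossible, because $0<s_o<1$ whenever $k\notin o$.

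(b) Write $\rho=\rho(\Sigma)$. Take $\beta_A=0$ and choose $\beta_M$ with $\beta_M^\top\Gamma\beta_M=1$ and $\|\beta_M^\top Bx_A\|=\rho$. The numbers $a,a_0,a_1$ lie in $[1,3/2]$. By (2), the standard deviation of $\hat\eta$ is at most $1/2$ on incomplete rows and at least $2/3$ on complete rows. Thus $a_0-a_1\ge J(1/2)-J(2/3)>0$.

By (2) again, $\gamma_A^\top x_A$ equals $\beta_M^\top Bx_A$ times a factor of modulus at least $c(1-q)$. Restricting to complete rows shows that the distance from $\beta_M^\top Bx_A$ to $\mathcal H_M$ is at least $\sqrt q\,\rho/(1+\rho^2)^{1/2}$. ∎

### A.2 | Proof of Theorem 1

Rescale to unit variances. Suppose that a sequence of imputations has $\Delta(w)\le\delta$ with $0<\delta\to0$.

**Step 1: linearization.** Let $\zeta\in\mathcal H$ be orthogonal to $\mathcal H_S$, and let $f$ be 1-Lipschitz. Apply (1) with $\sqrt\delta f$. Both $|E\zeta\hat\eta|$ and $|E\zeta P\eta|$ are at most $\delta\|\zeta\|\|\eta\|$, and $\|\hat\eta-P\eta\|\le2\sqrt\delta\|\eta\|$. Hence
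$$|E\zeta\{f(\eta)-f(P\eta)\}|\le4\sqrt\delta\,\|\zeta\|\|\eta\|.\tag{6}$$

**Step 2: the linear fit cannot rescale a coefficient.** For $k\in M$, write $P_{\{k\}}x_k=d_kw_k$. The linear model gives $\|Px_k-d_kw_k\|\le\delta$. Since $|d_k|\le q_k^{-1/2}$, we may assume that $d_k\to d_k^*$.

Take $i,j$ from Condition 1, and set
$$x_j'=x_j-\sigma_{ij}x_i,\qquad x_k'=x_k-\sigma_{ik}x_i,\qquad c=E(x_j'x_k')\ne0,\qquad t=P_{\{i,k\}}x_k'.$$
Then $t$ is within $\delta$ of both $Px_k'$ and $d_kw_k-\sigma_{ik}x_i$. Also $\|t\|\le1$, $E(tx_i)=0$, and $E(tx_j')\to c$. Eventually $x_i$ and $t$ span $\mathcal H_{\{i,k\}}$, and
$$\zeta=t-\lambda x_j',\qquad\lambda=\|t\|^2/E(tx_j'),$$
is orthogonal to that space, with $|\lambda|\le2/|c|$.

Let $\psi:\mathbb R\to[0,1]$ be Lipschitz. Apply (6) with $f'=\psi$ and $\eta=x_i+sx_k'$, where $s=\delta^{1/4}$. We have $f(\eta)-f(x_i+st)=s(x_k'-t)g$, where $0\le g\le1$ and $g\to\psi(x_i)$ in $L^2$. Therefore
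$$E\{g(t-\lambda x_j')(t-x_k')\}\to0.$$
Use the inequality $2(t-a)(t-a')\ge t^2-a^2-a'^2$ and the independence of $(x_j',x_k')$ from $x_i$. They give
$$\limsup E(gt^2)\le(1+4/c^2)E\psi(x_i).$$
On $\{k\in o\}$, the variable $t$ converges in $L^2$ to $d_k^*x_k'-(1-d_k^*)\sigma_{ik}x_i$. Consequently,
$$q_k(1-d_k^*)^2\sigma_{ik}^2E\{x_i^2\psi(x_i)\}\le(1+4/c^2)E\psi(x_i).$$
Moving the support of $\psi$ to infinity shows that $d_k^*=1$.

**Step 3: reduction to regression imputation.** We now have $\|Px-w\|\to0$. By (5),
$$E\{(w-\tilde x)^\top\Theta(w-\tilde x)\}=E\{w^\top\Theta(w-x)\}=E\{w^\top\Theta(w-Px)\}\to0.$$
The coordinates of $\tilde x$ are linearly independent, because $a^\top\tilde x=0$ implies $0=E(\mathbf 1\{k\in o\}x_k\,a^\top\tilde x)=q_k(\Sigma a)_k$ for all $k$. Thus each $P_J$ converges in operator norm to its counterpart for $\tilde x$, and the solutions of (1) converge as well. It follows that $\Delta(\tilde x)=0$, contradicting Proposition 1(a). ∎

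### A.3 | Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Here $\mu$ is the logistic function. The complete rows make the population loss strictly convex and coercive. The fit is therefore unique, and it is continuously differentiable in $(\alpha,\beta)$ by the implicit function theorem. Suppose that the conclusion fails. Fix $k\in M$, take $i,j$ from Condition 1, and put $x_j'=x_j-E(x_j\mid x_i)$ and $c=E(x_j'x_k)\ne0$.

When the true predictor is $\alpha+sx_i$, the fit is exact. Its derivative in $\beta_k$ is the weighted least squares fit of $x_k$ on $(1,w)$ with weight $\omega=\mu'(\alpha+sx_i)$. For $\alpha\in I$ and $0\le s<r$, this weighted fit involves only $(1,x_i,w_k)$. When $s=0$, it involves only $(1,w_k)$. Its coefficients are real analytic in $\alpha$, since $\mu'$ is bounded and analytic on a strip. These statements therefore hold for all $\alpha\in\mathbb R$.

Let $d_\omega$ be the coefficient of $w_k$ in the weighted fit. Let $\ell_\omega$ be the weighted least squares fit of $w_k$ on $(1,x_A)$. The normal equations for $x_j'$ and $w_k-\ell_\omega$ give
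$$d_\omega E(\omega w_kx_j')=cE\omega,\qquad d_\omega E\{\omega(w_k-\ell_\omega)^2\}=E[\omega\{x_k-E(x_k\mid x_A)\}w_k]=q\Gamma_{kk}E\omega.$$
Hence $d_\omega\ne0$. With $\lambda=q\Gamma_{kk}/c$,
$$\min_{\ell\text{ affine in }x_A}E\{\omega(w_k-\ell)^2\}=\lambda E(\omega w_kx_j').\tag{7}$$

Let $\ell_0$ and $d_0$ correspond to constant weights, and set $U=(w_k-\ell_0)^2-\lambda w_kx_j'$. Fix $s\in(0,r)$. By (7), $EU=0$ and $E\{\mu'(\alpha+sx_i)U\}\ge0$ for all $\alpha$. The latter expression integrates over $\alpha$ to $EU$, so it vanishes identically. The Fourier transform $\pi t/\sinh(\pi t)$ of $\mu'$ has no zeros, and hence $E(U\mid x_i)=0$.

Put $\nu=E\{(w_k-\ell_0)^2\mid x_i\}$. Since $E(\ell_0x_j'\mid x_i)$ is constant, the Cauchy–Schwarz inequality gives $\nu\le C\sqrt\nu+C$. Thus $\nu$ is bounded. On the other hand, projecting the unweighted fit onto $(1,x_A)$ shows that $E(x_k\mid x_A)-d_0\ell_0$ is constant. The complete rows then give
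$$\nu\ge q\{E(x_k-\ell_0\mid x_i)\}^2=q\{(1-1/d_0)E(x_k\mid x_i)+\text{constant}\}^2.$$
Boundedness forces $d_0=1$.

This holds for every $k\in M$, so $\mathrm{Cov}(w,w-x)=0$. By (5), $\mathrm{tr}\{\Theta\,\mathrm{Cov}(w-\tilde x)\}=0$. Thus $w-\tilde x$ is constant, and it vanishes on complete rows, so $w=\tilde x$.

Finally, choose $\alpha\in I$ with $\mu'''(\alpha)\ne0$, and let the true predictor be $\alpha+sx_k$ with $s>0$ small. The fitted intercept $\hat\alpha$ is close to $\alpha$. By (2), $a_0$ and $a_1$ are the means of $\mu'$ under $\mathcal N(\hat\alpha,v)$ for two distinct small values of $v$. The derivative of this mean in $v$ is close to $\mu'''(\alpha)/2$, so $a_0\ne a_1$. Condition 1 gives $B^\top\beta_M\ne0$. Hence $\gamma_A\ne0$ by (2), a contradiction. ∎

**Corollary 1.** Choose the model by Theorem 1 and Lemma 1, or by Theorem 2. The minimum population loss over vectors supported on $S$ then exceeds the unrestricted minimum. Factor out directions $\gamma$ with $\gamma^\top w=0$ almost surely. The convex empirical loss converges pointwise to a coercive limit, so it converges locally uniformly and its restricted minimum converges too. Since $\lambda_n\to0$, the penalized loss at a fixed population minimizer is below that restricted minimum with probability tending to one.

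With a consistent estimator of $\Theta$, the imputed rows differ from the rows $\tilde x$ by $o_p(1)$ in empirical mean square. Pointwise convergence is preserved, and there are no directions to factor out. ∎

### A.4 | Proof of Theorem 3(a)

We may assume that $\mu(0)=0$, $\beta\ne0$, and $\rho\le1$. Put $v=qd$ and $\mathcal G=\{|z|^2\le2\kappa\}$. Then
$$\Pr(\mathcal G^c)\le\Pr(\chi^2_m>2\kappa/\rho^2)=e^{-(\kappa+o(1))/\rho^2}.$$
On $\mathcal G$, the construction gives $V\mid x_A\sim\mathcal N(0,vI)$ and $E(V\mid x)=vu$. Let $V^\circ$ equal $V$ on $\mathcal G$ and an independent $\mathcal N(0,vI)$ vector elsewhere. Then $V^\circ$ is Gaussian and independent of $x_A$.

Every $\zeta\in\mathcal H$ has the form $a^\top x_A+a'^\top V$. Define $\zeta^\circ$ and $\zeta^\dagger$ by replacing $V$ with $V^\circ$ and $vu$, respectively. On $\mathcal G$, we have $\zeta=\zeta^\circ$ and $E(\zeta\mid x)=\zeta^\dagger$. For $r>2$, the $L^r$ norms of all three variables are at most $C_r\|\zeta^\circ\|$, where $C_r$ depends only on $(r,q,m)$. In particular, $\|\zeta^\circ\|\le2\|\zeta\|$ for small $\rho$.

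Write $\eta=g^\top x_A+g'^\top u$, and put
$$\eta_*=g^\top x_A+g'^\top V=\beta_A^\top w_A+d\,\beta_M^\top w_M.$$
Then $E(\zeta^\circ\eta_*^\circ)=E(\zeta^\dagger\eta)$. By the intermediate value theorem, some $c\in[1/3,3]$ satisfies $cE\mu'(c\eta_*^\circ)=E\mu'(\eta)$. Stein's identity gives $E\zeta^\circ\mu(c\eta_*^\circ)=E\zeta^\dagger\mu(\eta)$. Hölder's inequality on $\mathcal G^c$ now yields
$$|E\zeta\{\mu(c\eta_*)-\mu(\eta)\}|\le C_r'\Pr(\mathcal G^c)^{1-2/r}\|\zeta\|\|\eta\|.$$
Take $\zeta=c\eta_*-\hat\eta$. By the score equation and $\mu'\ge1/2$, the left side is at least $\|\zeta\|^2/2$. Since $r$ is arbitrary, the claim follows. ∎

### A.5 | Proof of Theorem 3(b)

Let $N=\lceil\rho^{-40}\rceil$, and let $x_A=(\xi_1,\dots,\xi_N)$ consist of independent $\mathcal N(0,I_m)$ vectors. Define $\Sigma_\rho$ by
$$h=N^{-1/2}\sum_j\xi_j,\qquad z=\rho h,\qquad X=z+u,\qquad x_M=\Gamma^{1/2}X,\qquad\Gamma=I+\mathbf 1\mathbf 1^\top.$$
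Put $h_j=h-N^{-1/2}\xi_j$.

Fix $K>0$. Suppose that, along a sequence $\rho\to0$, there are imputations with $\Delta(w)\le\delta=e^{-K/\rho^2}$. We must show that $K\le\kappa$.

We write $a\lesssim b$ if $|a|\le\rho^{-C}b$ for some constant $C$ and all small $\rho$. A quantity is *negligible* if it is eventually smaller than every power of $\delta$.

Steps 1–3 sharpen (6) so that nothing is lost in the exponent. Steps 4 and 5 turn the result into a differential equation for the conditional law of the imputed block. Step 6 solves that equation.

**Step 1: the linear model.** Let $V=Pu$, $T=PX=z+V$, and $W=\Gamma^{-1/2}w_M$. Note that $E(Vx_A^\top)=0$. Since $E(ww^\top)\succeq q\Sigma_\rho\succeq cI$, the coefficient vector of any $g\in\mathcal H$ in the basis $w$ is $O(\|g\|)$.

The leakage bound for the linear model gives $\|Px_M-\Lambda w_M\|=O(\delta)$ for a diagonal matrix $\Lambda$. Hence
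$$T=DW+Rx_A,\qquad D=\Gamma^{-1/2}\Lambda\Gamma^{1/2}+O(\delta),\qquad R=O(\delta).$$
The vector $W$ depends on $u$ only on complete rows, where $W=z+u$. Therefore
$$E(V\mid x_A,u)=qDu+E(V\mid x_A),\qquad E(VV^\top)=E(Vu^\top)=qD.\tag{8}$$
In particular $D$ is symmetric, so $\Lambda\Gamma-\Gamma\Lambda=O(\delta)$. The off-diagonal entries of $\Gamma$ equal one. It follows that $D=dI+O(\delta)$ with $d=\mathrm{tr}(D)/m$. Put $v=qd$.

On complete rows, $T-dX$ is a linear function of $(x_A,u)$ with coefficient norm $O(\delta)$. Thus (8) gives $d\ge d^2+(1-d)^2\rho^2-O(\delta)$, and so $\rho^2/8\le d\le1+o(1)$. Consequently, every $g\in\mathcal H$ equals $a^\top x_A+a'^\top V$ with $|a|+|a'|\lesssim\|g\|$.

Define
$$\zeta_j=v\xi_j-\rho N^{-1/2}V.$$
This vector is orthogonal to $\xi_i$ for $i\ne j$. Also $E(\zeta_jT^\top)=O(\delta)$, which implies $E(\zeta_jW^\top)\lesssim\delta$. The leakage bound therefore gives, for every $\mu\in\mathcal F$,
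$$E(\zeta_j\hat\eta)\lesssim\delta\|\eta\|\quad\text{whenever }\beta\text{ vanishes on the coordinates of }\xi_j.\tag{9}$$

**Step 2: tails.** Let $L=\rho^{-3}$ and $f(t)=\frac12\mathrm{sgn}(t)(|t|-L)_+$. Let $\hat\eta_k$ solve (1) with $\eta=X_k$. The norm $\|f(X_k)\|$ is negligible. We have
$$-\rho^{-1}N^{-1/2}\sum_j\zeta_j=T-U,\qquad U=(\rho+v/\rho)h.$$
Apply (9) to this $f$ and to $f=0$, and subtract. By (1), $E\{(T_k-U_k)f(\hat\eta_k)\}\lesssim\delta$. Substituting for $T_k$ from (1) gives
$$E\{(\hat\eta_k-U_k)f(\hat\eta_k)\}+\|Pf(\hat\eta_k)\|^2\lesssim\delta.$$
The Gaussian variable $U_k$ has standard deviation $O(1/\rho)$, so $\|U_k\mathbf 1\{|U_k|>L/2\}\|$ is negligible. Hence
$$E(\hat\eta_k^2;\,|\hat\eta_k|>2L)\lesssim\delta,\qquad\|\hat\eta_k-T_k\|^2\lesssim\delta.$$
By Step 1, $(\hat\eta_k)_{k\le m}=\{I+o(1)\}V+U'$, where $U'$ is a centered Gaussian vector with bounded variance. It follows that $E(|V|^2;\,|V|>\rho^{-4})\lesssim\delta$. With $\mathcal E=\{|V|\le\rho^{-4},\ |x_A|\le N\}$, we obtain
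$$E(1+|V|^2+|x_A|^2;\ \mathcal E^c)\lesssim\delta.\tag{10}$$

Two consequences will be used. There is $L_1\ge1$ with $L_1\lesssim1$ such that $|g|\le L_1\|g\|$ on $\mathcal E$ for all $g$ in the complexification of $\mathcal H$. Also, by duality, $\|P(Z\mathbf 1_{\mathcal E^c})\|\lesssim\delta$ whenever $|Z|\le1$.

**Step 3: linearization without loss.** Let $f$ be a translate of the cosine, and let $\eta=a^\top h_j+a'^\top X$, so that (9) applies. For complex $\epsilon$ with $|\epsilon|\le\epsilon_0=1/(4L_1)$, consider
$$g\mapsto\epsilon P[\mathbf 1_{\mathcal E}\{f(\eta)-f(P\eta+g)\}].$$
This map is a contraction of the complex ball $\{\|g\|\le1/L_1\}$ into itself. Its fixed point $g_\epsilon$ is analytic in $\epsilon$.

For real $\epsilon$, let $\hat\eta$ be the fit for $\mu(t)=t+\epsilon f(t)$. By (1) and Step 2, $\|g_\epsilon-(\hat\eta-P\eta)\|\lesssim\delta$. Thus $\Phi(\epsilon)=E(\zeta_jg_\epsilon)$ is bounded by a constant on the disc, and by (9) it is $\lesssim\delta(1+\|\eta\|)$ on the real diameter.

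The Taylor polynomial of $\Phi$ of degree $l=\lceil\log_2(1/\delta)\rceil\lesssim1$ has error $O(\delta)$ on $[-\epsilon_0/2,\epsilon_0/2]$. Markov's polynomial inequality states that $\sup|\Pi'|\le l^2\sup|\Pi|$ on $[-1,1]$ for every polynomial $\Pi$ of degree at most $l$. Applying it twice gives $|\Phi'(0)|+|\Phi''(0)|\lesssim\delta(1+\|\eta\|)$.

Compute these derivatives, and remove the indicators using (10). With $Y=f(\eta)-f(P\eta)$, we obtain, uniformly in $j,a,a'$ and $f$,
$$E(\zeta_jY)\lesssim\delta(1+\|\eta\|),\qquad E\{\zeta_jf'(P\eta)\,PY\}\lesssim\delta(1+\|\eta\|).\tag{11}$$

**Step 4: a consequence of the second derivative.** In (11), take $\eta=a^\top h_j+\sqrt\delta X_k$, and put $\psi=f'(a^\top h_j)$. Taylor's theorem and (10) give
$$\|Y-\sqrt\delta\,\psi\,(u_k-V_k)\|\lesssim\delta,\qquad\|\zeta_j\{f'(P\eta)-\psi\}\|\lesssim\sqrt\delta.$$
Hence both matrices
$$E\{\psi\zeta_j(u-V)^\top\}\quad\text{and}\quad E[\psi\zeta_j\,P\{\psi\,(u-V)\}^\top]$$
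are $\lesssim\sqrt\delta(1+|a|)$. Since $P(u-V)=0$, this remains true after $\psi$ is replaced by $\psi-E\psi$. We make this replacement.

By (8), $E(\psi\zeta_ju^\top)=0$. The first bound then gives $E(\psi\zeta_jV^\top)\lesssim\sqrt\delta(1+|a|)$. Put $H=E(\psi Vx_A^\top)$. Since $\psi$ is a centered function of $(\xi_i)_{i\ne j}$,
$$E(\psi\zeta_jx_A^\top)=-\rho N^{-1/2}H,\qquad P\{\psi\,(u-V)\}=-Hx_A+H'V\quad\text{with }H'\lesssim1.$$
The second bound therefore gives $HH^\top\lesssim\sqrt\delta(1+|a|)$. Centering does not change $H$, so
$$E\{\exp(\mathrm ia^\top h_j)Vz^\top\}\lesssim\delta^{1/4}(1+|a|).\tag{12}$$

**Step 5: localization.** Let $\mathbb B=\{z:|z|^2<2K\}$ and $\bar V_\rho(z)=E(V\mid z)$. Define
$$Q[Z]=E\{Z\rho^m/\phi(h)\}=\int E(Z\mid z)\,\mathrm dz.$$
We use two kinds of test function $F(z,t)$. The first is a fixed member of $C_c^\infty(\mathbb B\times\mathbb R^m)$. The second is $\chi(z)^2(t-z)_k\,\theta\{\rho^4(t-z)\}$, where $\chi\in C_c^\infty(\mathbb B)$ and $\theta$ is an even, smooth, compactly supported function equal to one on the unit ball.

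Set $G(h,t)=\rho^mF(\rho h,t)/\phi(h)$. Its support has volume $\lesssim1$. For some $K'<K$, each of its derivatives is $\lesssim e^{K'/\rho^2}$. Its Fourier transform therefore satisfies $\int|\hat G(\omega)|(1+|\omega|)\,\mathrm d\omega\lesssim e^{K'/\rho^2}$. Fourier inversion and the first part of (11) give
$$E\{\mathcal S(T)-\mathcal S(X)\}\to0,\qquad\text{where}\quad\mathcal S(t)=-\rho^{-1}N^{-1/2}\sum_j\zeta_jG(h_j,t).$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which $\max_j|\xi_j|\le N^{1/10}$ and $|N^{-1}\sum_j\xi_j\xi_j^\top-I|\le N^{-1/5}$. These two requirements fail with negligible probability, so (10) also holds for $\mathcal E'$.

On $\mathcal E'$, expand $G(h_j,t)$ about $h$. Along the segment from $h$ to $h_j$, the $h$-derivatives of order at most two are $O\{\rho^{m-6}\mathbf 1_{\mathbb B}(z)/\phi(h)\}$. Moreover, $hG-\nabla_hG=-\rho^{m+1}\nabla_zF/\phi(h)$ and $N^{-1/5}\le\rho^8$. Hence, uniformly in $t$,
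$$\mathcal S(t)=\frac{\rho^m}{\phi(h)}\{v\nabla_zF(z,t)+VF(z,t)+O(\rho)\mathbf 1_{\mathbb B}(z)\}\quad\text{on }\mathcal E'.$$
By (10), the complement of $\mathcal E'$ contributes $\lesssim e^{(K'-K)/\rho^2}$ to the expectations of both $\mathcal S$ and the main term.

For $t=X$, (8) allows us to replace $V$ by $vu+\bar V_\rho(z)$, at a cost of $o(1)$. The mean over $u$ of $(\nabla_zF)(z,z+u)+uF(z,z+u)$ is the gradient of $z\mapsto E_uF(z,z+u)$, and so it integrates to zero. We conclude that
$$Q[v\nabla_zF(z,T)+VF(z,T)]=\iint\bar V_\rho(z)F(z,t)\phi(t-z)\,\mathrm dt\,\mathrm dz+o(1).\tag{13}$$

For test functions of the second kind, the double integral vanishes by symmetry. Sum the $k$th components of (13) over $k$, and remove the cutoff using (10). This gives
$$Q[\chi^2|V|^2]=mv\int\chi^2-2v\,Q[\chi\nabla\chi^\top V]+o(1).$$
Therefore
$$Q[\chi^2|V|^2]\le C_\chi v+o(1).\tag{14}$$
The complete rows contribute at least $q(1-d)^2\int\chi^2|z|^2\,\mathrm dz-o(1)$ to the left side. Hence $d$ is bounded away from zero.

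By (14), we can pass to a subsequence with the following three properties.

- The number $d$ converges to a limit in $(0,1]$. We again denote the limit by $d$ and put $v=qd$.
- The functions $\bar V_\rho$ converge weakly in $L^2_{\rm loc}(\mathbb B)$ to some $\bar V$.
- The $Q$-law of $(z,T)$ converges vaguely on $\mathbb B\times\mathbb R^m$ to $\mathrm dz\,\nu_z(\mathrm dt)$, where each $\nu_z$ is a probability measure.

The complete rows give
$$\nu_z\ge q\,\mathcal N(d\,z,\ d^2I)\quad\text{for almost every }z\in\mathbb B.\tag{15}$$

Finally, apply the same Fourier argument to (12), with $G(h)=\rho^m\chi(\rho h)/\phi(h)$ and $\chi$ compactly supported in $\{|z|^2<K/2\}$. Replacing $h_j$ by $h$ as above gives $\int\chi(z)\bar V(z)z^\top\mathrm dz=0$. Thus $\bar V=0$ almost everywhere near the origin.

**Step 6: the limit is Gaussian.** Pass to the limit in (13) with $F(z,t)=\chi(z)\psi(t)/\phi_v(t-z)$, where $\chi\in C_c^\infty(\mathbb B)$ and $\psi\in C_c^\infty(\mathbb R^m)$. For this $F$,
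$$v\nabla_zF+(t-z)F=v\,\nabla\chi(z)\,\psi(t)/\phi_v(t-z).$$
Hence $R_\psi(z)=\int\psi(t)\,\nu_z(\mathrm dt)/\phi_v(t-z)$ has weak gradient
$$\nabla R_\psi(z)=-\frac{\bar V(z)}v\int\psi(t)\frac{\phi(t-z)}{\phi_v(t-z)}\,\mathrm dt.\tag{16}$$

Near the origin this gradient vanishes. So $\nu_z(\mathrm dt)=\phi_v(t-z)\nu(\mathrm dt)$ there, for a single measure $\nu$. Each $\nu_z$ has mass one, so $\phi_v\nu$ has the moment generating function of $\mathcal N(0,vI)$ near zero. Thus $\nu$ is Lebesgue measure.

A locally Sobolev function has a version that is absolutely continuous along almost every ray. Integrate (16) along rays, for a countable dense family of functions $\psi$. For almost every unit vector $\omega$ and almost every $r<\sqrt{2K}$, we obtain
$$\nu_{r\omega}(\mathrm dt)=\phi_v(t-r\omega)\Big\{1-\frac1v\int_0^r\omega^\top\bar V(s\omega)\frac{\phi(t-s\omega)}{\phi_v(t-s\omega)}\,\mathrm ds\Big\}\mathrm dt.$$
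The left side has mass one. Integrating over $t$ therefore yields
$$\int_0^r\omega^\top\bar V(s\omega)\exp\Big\{\frac{(1-v)(r-s)^2}{2v^2}\Big\}\mathrm ds=0.$$
By continuity, this holds for all $r<\sqrt{2K}$. Differentiating in $r$ and applying Gronwall's inequality gives $\omega^\top\bar V(s\omega)=0$ for almost every $s$. Hence $\nu_z=\mathcal N(z,qdI)$ for almost every $z\in\mathbb B$.

By (15) and continuity, inequality (3) now holds for every $z$ with $|z|^2<2K$. The calculation leading to (4) gives $K\le\kappa$. ∎
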